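# Parallel Variable Distribution with Random Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the parallel variable distribution algorithm of Ferris and Mangasarian, each of $p$ processors minimizes over its own block of variables and along one direction in every other block. We draw these directions at random, for unconstrained problems with exactly solved subproblems. Let the objective be strongly convex with constant $k$, let its gradient be Lipschitz, and let $\tau$ bound the trace of every diagonal block of its Hessian. The otherwise unchanged algorithm then reaches expected relative error $\varepsilon$ in $O((\tau/k)\log(1/\varepsilon))$ iterations. An extrapolated and regularized variant, given $k$ and $\tau$, needs $O(\sqrt{\tau/k}\log(1/\varepsilon))$. The number $\tau$ can be smaller than the Lipschitz constant of the gradient by a factor of order $p$.

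For $p$ blocks of size $b$ and block condition number $\kappa$, the better of random and gradient directions gives $O(\sqrt{\min\{p,b\}\kappa}\log(1/\varepsilon))$ iterations. For $p,b\ge2$, large $\kappa$, small $\varepsilon$ and sufficiently large dimension, this is shown to be optimal among methods that see only the solutions, values and gradients returned by subproblems of the same dimension. In this model, no deterministic choice of directions admits a bound independent of $p$. For nonconvex objectives that are bounded below and have block quadratic majorants, a trace bound is established for the gradients at points near the iterates.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and $x$ is divided into blocks $x_l\in\mathbb R^{n_l}$, $l=1,\dots,p$. Let $V_l$ be the subspace of vectors supported on block $l$, and identify a block with its extension by zero. For $d\in\mathbb R^n$ put

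$$S_0(d):=\operatorname{span}\{d_1,\dots,d_p\},\qquad S_l(d):=V_l+S_0(d),\quad l=1,\dots,p.$$

Given an iterate $x^i$ and a direction $d^i$, the parallel variable distribution (PVD) algorithm [6] performs two steps.

**Parallelization:**

$$x^{i,l}\in\arg\min\{f(x)\mid x\in x^i+S_l(d^i)\},\qquad l=1,\dots,p. \tag{1.2}$$

**Synchronization:** Choose $x^{i+1}$ with

$$f(x^{i+1})\le\min_{1\le l\le p} f(x^{i,l}), \tag{1.3}$$

for instance by searching the affine hull of $x^i,x^{i,1},\dots,x^{i,p}$.

Ferris and Mangasarian call the motion in the other blocks the "forget-me-not" term. For bounded directions and a Lipschitz gradient, they prove that accumulation points are stationary. If $f$ is strongly convex with constant $k$, they show that the objective error contracts by the factor $1-(k/K')^2/p$, where $K'$ is a Lipschitz constant for the subproblem gradients [6, Theorems 2.1 and 2.2]. Their estimate takes no credit for the forget-me-not term, and it deteriorates as $p$ grows.

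Solodov [16, 17] allowed inexact subproblems, sharpened the linear rate for suitable directions, and treated general convex constraints. Fukushima [8] gave a more general framework. Further bounds follow from later work on related methods. Let $K$ be the Lipschitz constant of $\nabla f$, and let $K_l$ be the corresponding constant for block $l$. The block descent estimate of [13] gives the factor $1-k/\sum_lK_l$ for arbitrary directions. The exact line search estimate of [4] gives $((K-k)/(K+k))^2$ for gradient directions. Nesterov's method [12] needs $O(\sqrt{K/k}\log(1/\varepsilon))$ iterations, and in terms of $K$ this is optimal for a broad class of methods that distribute variables [3].

We show that random forget-me-not directions replace $K$ by a bound $\tau$ on the traces of the diagonal blocks of the Hessian. Our main upper bound is

$$O\Big(\sqrt{\min\{K,\tau\}/k}\;\log(1/\varepsilon)\Big) \tag{1.4}$$

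iterations for an accelerated PVD algorithm, which uses random or gradient directions according to which constant is smaller. It assumes strong convexity, exact subproblem solutions and knowledge of the constants.

As an example, take

$$f(x)=\frac k2\|x\|^2+4\sum_r\log\big(1+e^{(Ax)_r}\big),\qquad 0<k\le1,$$

where the columns of $A$ are unit vectors with pairwise inner products at least $1/2$. Then $\nabla^2f\preceq kI+A^TA$, with equality at the origin. Hence $K\ge n/2$, whereas $\tau=2n/p$ is valid for equal blocks. The bound (1.4) improves on Nesterov's by a factor of order $\sqrt p$. For $p\le\sqrt n$, adding processors reduces both this bound and the subproblem dimension $n/p+p-1$.

The closest earlier results concern random subspace methods. For quadratic problems, Dereziński and Rebrova [5] obtain unaccelerated rates governed by the trace divided by the subspace dimension, and randomized preconditioning [7] removes large eigenvalues before conjugate gradients are applied. Unaccelerated estimates of this kind extend to functions with one global quadratic majorant through [15]. For general convex functions with a Lipschitz Hessian, the method of [9] attains the rate of the quadratic model locally, but its global bound contains $K$. Gradient steps in random subspaces are accelerated in [14]. The bound (1.4) is global and accelerated, and it requires neither a continuous Hessian nor a fixed majorant of small trace.

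Our arguments adapt several known ideas. Deleting or resampling one random direction parallels the stability arguments of learning theory [2], which were applied to proximal steps in [19]. The extrapolation follows Nesterov [12] and Monteiro and Svaiter [10]; see [1] for the strongly convex case. The lower bound combines a chain function [12] with hidden directions [11] and flat regions [20].

Section 2 proves the basic gradient estimate and applies it to (1.2)–(1.3). Section 3 gives the accelerated algorithm. Section 4 establishes the lower bounds, and Section 5 contains closing remarks.

Our notation is as follows. Gradients are column vectors, $\nabla_lf$ is block $l$ of the gradient, and $\nabla^2_{ll}f$ is the corresponding diagonal block of the Hessian. The norm $\|\cdot\|$ is Euclidean or spectral, $\|x\|_M^2=x^TMx$, and $t_+=\max\{t,0\}$. Hessian inequalities are understood almost everywhere; their integrated forms follow by mollification. All selections of minimizers and iterates are assumed measurable. We write $\bar f=\inf f$. If $f$ is strongly convex with constant $k$, its minimizer is $\bar x$, and

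$$\frac k2\|x-\bar x\|^2\le f(x)-\bar f\le\frac1{2k}\|\nabla f(x)\|^2. \tag{1.5}$$

The relative error of $x$ is $(f(x)-\bar f)/(f(x^0)-\bar f)$.

**Definition 1.1 (Block bounds).** *Positive definite matrices $M_1,\dots,M_p$ are **block majorants** of $f$ if*

$$f(x+h)\le f(x)+\nabla f(x)^Th+\tfrac12\|h\|_{M_l}^2\qquad(x\in\mathbb R^n,\ h\in V_l). \tag{1.6}$$

*If this holds with $M_l=K_lI$, the $K_l$ are **block constants**, and we put $\Sigma:=\sum_lK_l$. A convex function with Lipschitz gradient has **block trace bound** $\tau>0$ if $\operatorname{tr}\nabla^2_{ll}f\le\tau$ for every $l$.*

For convex $f$, both $\max_l\operatorname{tr}M_l$ and $\max_ln_lK_l$ are block trace bounds.

**Definition 1.2 (Spherical direction).** *A random vector $d$ is **spherical** if its blocks are independent and each $d_l$ is uniform on the unit sphere of $V_l$.*

## 2 PVD with Random Directions

The optimality conditions of a subproblem control the gradient only within its subspace. We first show that, for spherical directions, a regularized subproblem controls the whole gradient in mean square.

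**Lemma 2.1 (Gradient estimate).** *Let $f\in C^1(\mathbb R^n)$ be bounded below. Fix $w\in\mathbb R^n$, $l\in\{0,\dots,p\}$ and a positive definite $M=\operatorname{diag}(M_1,\dots,M_p)$. Let*

$$y\in\arg\min\{F(x)\mid x\in w+S_l(d)\},\qquad F(x):=f(x)+\tfrac12\|x-w\|_M^2. \tag{2.1}$$

*Then*

$$\nabla f(y)^T(w-y)=\|y-w\|_M^2. \tag{2.2}$$

*Moreover,*

$$\mathbb E\|\nabla f(y)\|^2\le L\,\mathbb E\|y-w\|_M^2 \tag{2.3}$$

*in each of the following cases.*

*(a) The direction $d$ is spherical, the $M_s$ are block majorants of $f$, and $L=13\max_s\operatorname{tr}M_s$.*

*(b) The direction $d$ is spherical, $f$ is convex with block trace bound $\tau$, $M_s=(2\tau/n_s)I$, and $L=130\tau$.*

*(c) The direction is $d=\nabla f(w)$, $\nabla f$ has Lipschitz constant $K$, $M=KI$, and $L=2K$.*

**Proof.** Put $h=y-w$ and $g=\nabla f(y)$. Since $\|h\|_M^2\le2(f(w)-\bar f)$, all expectations below are finite. The vector $\nabla F(y)=g+Mh$ is orthogonal to $S_l(d)$, which gives (2.2).

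In cases (a) and (b) we prove $\mathbb E\|g_s\|^2\le L\,\mathbb E\|h_s\|_{M_s}^2$ for each block $s$, and then sum. If $s=l$, then $g_s=-M_sh_s$, and the claim follows from $\|M_s\|\le L$. Let $s\ne l$, so that $h_s=td_s$ for a scalar $t$.

(a) Let $e$ be a copy of $d_s$ that is independent of $d$, and let $d'$ be $d$ with $d_s$ replaced by $e$. Denote the optimal value of (2.1) by $\nu(d)$. For every scalar $\sigma$, the point $y-h_s+\sigma e$ belongs to $w+S_l(d')$. The function $F$ has block majorant $2M_s$, and $\nabla_sF(y)^Th_s=0$. With $a:=g_s-M_sh_s$, it follows that

$$
\begin{aligned}
\nu(d')&\le\nu(d)+\sigma\nabla_sF(y)^Te+\|\sigma e-h_s\|_{M_s}^2\\
&=\nu(d)+\|h_s\|_{M_s}^2+\sigma a^Te+\sigma^2e^TM_se.
\end{aligned}
$$

Put $\tau_s=\operatorname{tr}M_s$. Take $\sigma=-r\operatorname{sgn}(a^Te)$, where $r\ge0$ depends only on $d$. Averaging over $e$ and using Lemma A.1, we obtain

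$$
\begin{aligned}
\mathbb E_e\,\nu(d')-\nu(d)
&\le\|h_s\|_{M_s}^2+\min_{r\ge0}\Big(\frac{\tau_s}{n_s}r^2-\sqrt{\frac2{\pi n_s}}\,\|a\|r\Big)\\
&=\|h_s\|_{M_s}^2-\frac{\|a\|^2}{2\pi\tau_s}.
\end{aligned}
$$

The left side has mean zero because $d$ and $d'$ have the same distribution. Thus $\mathbb E\|a\|^2\le2\pi\tau_s\,\mathbb E\|h_s\|_{M_s}^2$. Also $\|M_sh_s\|^2\le\tau_s\|h_s\|_{M_s}^2$. Minkowski's inequality and $(\sqrt{2\pi}+1)^2<13$ give the claim.

(b) Put $\lambda=2\tau/n_s$ and condition on all blocks of $d$ other than $d_s$. Let $y'$ solve (2.1) with $d_s$ replaced by zero, and let $a:=\nabla_sf(y')=\nabla_sF(y')$. Neither depends on $d_s$. Define $A,B\ge0$ by

$$A^2=\mathbb E(a^Td_s)^2=\|a\|^2/n_s,\qquad B^2=\mathbb E\,t^2.$$

The optimality conditions at $y$ and $y'$ give

$$\nabla F(y)^T(y-y')=0,\qquad \nabla F(y')^T(y-y')=t\,a^Td_s.$$

By convexity of $F$ and of $F-f$, both $F(y')-F(y)$ and $(\nabla f(y)-\nabla f(y'))^T(y-y')$ are therefore at most $-t\,a^Td_s$. The Cauchy–Schwarz inequality and Lemma A.2 yield

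$$F(y')-\mathbb EF(y)\le AB,\qquad \mathbb E\|g_s-a\|^2\le\tau AB. \tag{2.4}$$

For $v\in V_s$ put $D(v):=f(y'+v)-f(y')-a^Tv\ge0$. For fixed $r\ge0$, Lemma A.2 gives $\mathbb ED(\pm rd_s)\le\lambda r^2/4$. Both points $y'\pm rd_s$ are feasible in (2.1), so

$$F(y)\le F(y')-r|a^Td_s|+D(rd_s)+D(-rd_s)+\tfrac12\lambda r^2.$$

Taking expectations and using Lemma A.1,

$$F(y')-\mathbb EF(y)\ge\max_{r\ge0}\big(\sqrt{2/\pi}\,Ar-\lambda r^2\big)=\frac{A^2}{2\pi\lambda}.$$

Comparison with (2.4) shows that $A\le2\pi\lambda B$. Consequently

$$\|a\|^2\le8\pi^2\tau\lambda B^2,\qquad \mathbb E\|g_s-a\|^2\le2\pi\tau\lambda B^2.$$

Now $\lambda B^2=\mathbb E\|h_s\|_{M_s}^2$ and $(\sqrt8\,\pi+\sqrt{2\pi})^2<130$. Apply Minkowski's inequality and remove the conditioning.

(c) Let $P$ be the orthogonal projector onto $S_l(d)$. Then $Pg=-Kh$. Since $\nabla f(w)\in S_l(d)$, we also have $\|(I-P)g\|\le\|g-\nabla f(w)\|\le K\|h\|$. Hence $\|g\|^2\le2K^2\|h\|^2=2K\|h\|_M^2$. □

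In the next two theorems the regularized problem serves only in the analysis. The algorithm is that of [6] and uses no constants.

**Theorem 2.2 (Random PVD Algorithm).** *Let $f\in C^1(\mathbb R^n)$ be bounded below, with block majorants $M_l$, and suppose that the subproblems (1.2) have solutions. From any $x^0$, repeat the following steps.*

***Direction:*** *Draw a spherical $d^i$ independently of the past.*

***Parallelization:*** *Compute $x^{i,1},\dots,x^{i,p}$ by (1.2).*

***Synchronization:*** *Choose $x^{i+1}$ satisfying (1.3).*

***Convergence:*** *For every realization, $\nabla f(x^i)\to0$ and all accumulation points are stationary. Let $\hat x^i$ solve (2.1) with $w=x^i$, $d=d^i$ and $l=0$. Put $L=13\max_l\operatorname{tr}M_l$ and $K_l=\|M_l\|$. Then*

$$\sum_{i=0}^\infty\|\hat x^i-x^i\|_M^2\le2(f(x^0)-\bar f),\qquad
\sum_{i=0}^\infty\mathbb E\|\nabla f(\hat x^i)\|^2\le\frac{2(f(x^0)-\bar f)}{L^{-1}+\Sigma^{-1}}. \tag{2.5}$$

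**Proof.** Let $u\in x^i+S_0(d^i)$. The point $u-\nabla_lf(u)/K_l$ is feasible for processor $l$, so (1.6) and (1.3) give $2K_l(f(u)-f(x^{i+1}))\ge\|\nabla_lf(u)\|^2$. Summing over $l$,

$$f(u)-f(x^{i+1})\ge\frac{\|\nabla f(u)\|^2}{2\Sigma}. \tag{2.6}$$

Taking $u=x^i$ and summing over $i$ proves the first assertion.

By the definition of $\hat x^i$,

$$f(x^i)-f(\hat x^i)\ge\tfrac12\|\hat x^i-x^i\|_M^2.$$

Add (2.6) with $u=\hat x^i$. Summation gives the first inequality of (2.5). Applying Lemma 2.1(a) conditionally on the past before summing gives the second. □

Thus $O(\max_l\operatorname{tr}M_l\,(f(x^0)-\bar f)/\varepsilon^2)$ iterations suffice for a uniformly chosen $\hat x^i$ to have mean square gradient at most $\varepsilon^2$. Computing that point takes one further problem in $p$ variables. No bound on the coupling between blocks has been assumed.

**Theorem 2.3 (Linear convergence of random PVD).** *Let $f$ be strongly convex with constant $k$, with block constants $K_l$ and block trace bound $\tau$. The iterates of Theorem 2.2 satisfy*

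$$\frac k2\,\mathbb E\|x^i-\bar x\|^2\le\mathbb Ef(x^i)-\bar f\le\rho^i(f(x^0)-\bar f),$$

*where*

$$\rho=\Big(1-\frac k\Sigma\Big)\min\Big\{1-\frac{k}{k+65\tau},\ 1-\frac k{\max_ln_lK_l}\Big\}. \tag{2.7}$$

**Proof.** Condition on the past, write $x=x^i$ and $d=d^i$, and let $u$ minimize $f$ on $x+S_0(d)$. By (2.6) and (1.5),

$$f(x^{i+1})-\bar f\le(1-k/\Sigma)(f(u)-\bar f).$$

We bound $\mathbb Ef(u)$ in two ways.

First let $y$ be as in Lemma 2.1(b), with $w=x$ and $l=0$. By (1.5), (2.3), (2.2) and convexity,

$$2k(\mathbb Ef(y)-\bar f)\le130\tau\,\mathbb E\,\nabla f(y)^T(x-y)\le130\tau(f(x)-\mathbb Ef(y)).$$

Since $f(u)\le f(y)$, this gives the first entry of the minimum.

Next put $\Gamma=\max_ln_lK_l$, $t=k/\Gamma\le1$ and $r=\bar x-x$. The vectors $\xi_l:=t(n_ld_ld_l^T-I)r_l$ are independent, have mean zero, and satisfy $\mathbb E\|\xi_l\|^2=t^2(n_l-1)\|r_l\|^2$. The point $x+tr+\sum_l\xi_l$ lies in $x+S_0(d)$. Apply (1.6) to one block at a time. The linear terms have mean zero, and $K_l\ge k$, so

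$$\mathbb Ef(u)\le f(x+tr)+\tfrac12t^2(\Gamma-k)\|r\|^2\le(1-t)f(x)+t\bar f.$$

The last step uses strong convexity and $t^2(\Gamma-k)=kt(1-t)$. This gives the second entry. Induction and (1.5) complete the proof. □

The first factor in (2.7) is available without any forget-me-not term. The second is the gain from the random directions.

## 3 Accelerated PVD

Together, (2.2) and (2.3) form a relative error condition of the kind used in accelerated proximal methods, except that it holds only in expectation. This suffices because the extrapolation weights can be fixed before the direction is drawn.

**Theorem 3.1 (Accelerated PVD Algorithm).** *Let $f\in C^1(\mathbb R^n)$ be strongly convex with constant $k$ and satisfy the hypotheses of one of the cases of Lemma 2.1. Take $M$ and $L$ from that case, and put*

$$\alpha=\sqrt{\frac{2k}{L+2k}}.$$

*From any $x^0=z^0$, repeat the following steps.*

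***Direction:*** *Set $w^i=(x^i+\alpha z^i)/(1+\alpha)$. In cases (a) and (b), draw a spherical $d^i$ independently of the past. In case (c), set $d^i=\nabla f(w^i)$.*

***Parallelization:*** *For $l=1,\dots,p$ compute*

$$
\begin{aligned}
y^{i,l}&=\arg\min\{f(x)+\tfrac12\|x-w^i\|_M^2\mid x\in w^i+S_l(d^i)\},\\
z^{i,l}&=(1-\alpha)z^i+\alpha\big(y^{i,l}-\nabla f(y^{i,l})/k\big).
\end{aligned} \tag{3.1}
$$

***Synchronization:*** *Choose $x^{i+1}$ with $f(x^{i+1})\le\min_lf(y^{i,l})$, and set $z^{i+1}=\frac1p\sum_lz^{i,l}$.*

***Convergence:*** *For every $i$,*

$$\frac k2\,\mathbb E\|x^i-\bar x\|^2\le\mathbb Ef(x^i)-\bar f\le2(1-\alpha)^i(f(x^0)-\bar f). \tag{3.2}$$

*In particular, $\alpha=(1+65\tau/k)^{-1/2}$ in case (b), and $\alpha=(1+K/k)^{-1/2}$ in case (c).*

**Proof.** Define

$$\Psi(x,z):=f(x)-\bar f+\frac k2\|z-\bar x\|^2.$$

Fix $i$ and $l$. Write $x,z,w,y,z^+$ for $x^i,z^i,w^i,y^{i,l},z^{i,l}$, and put $g=\nabla f(y)$ and $c=y-g/k$. Then

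$$\|z^+-\bar x\|^2=(1-\alpha)\|z-\bar x\|^2+\alpha\|c-\bar x\|^2-\alpha(1-\alpha)\|z-c\|^2.$$

Expanding the squares, and using strong convexity for the first inequality, gives

$$\frac k2\|c-\bar x\|^2\le\bar f-f(y)+\frac{\|g\|^2}{2k},\qquad
\frac k2\|z-c\|^2\ge g^T(z-y)+\frac{\|g\|^2}{2k}.$$

Hence

$$\Psi(y,z^+)\le(1-\alpha)\Psi(y,z)+\frac{\alpha^2}{2k}\|g\|^2-\alpha(1-\alpha)g^T(z-y).$$

Now use $f(y)\le f(x)-g^T(x-y)$ and $(x-y)+\alpha(z-y)=(1+\alpha)(w-y)$. By (2.2) and the choice of $\alpha$,

$$
\begin{aligned}
\Psi(y,z^+)&\le(1-\alpha)\Psi(x,z)+\frac{\alpha^2}{2k}\|g\|^2-(1-\alpha^2)g^T(w-y)\\
&=(1-\alpha)\Psi(x,z)+\frac{\|g\|^2-L\|y-w\|_M^2}{L+2k}.
\end{aligned}
$$

By Lemma 2.1, the last term has nonpositive expectation given the past. The synchronization step and convexity of the squared norm give

$$\Psi(x^{i+1},z^{i+1})\le\frac1p\sum_{l=1}^p\Psi(y^{i,l},z^{i,l}).$$

Therefore $\mathbb E\Psi(x^i,z^i)\le(1-\alpha)^i\Psi(x^0,x^0)$, and (3.2) follows from (1.5). □

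Choosing the better of cases (b) and (c) proves (1.4). In terms of block constants we have the following bound.

**Corollary 3.2 (Equal blocks).** *Let $n_l=b$ for all $l$. Let $f$ be strongly convex with constant $k$, with all block constants equal to $K_*$, and put $\kappa=K_*/k$. For $0<\varepsilon\le1/2$, the accelerated algorithm, in the better of cases (a) and (c), reaches expected relative error $\varepsilon$ in*

$$O\big(\sqrt{\min\{p,b\}\,\kappa}\;\log(1/\varepsilon)\big)$$

*iterations.*

**Proof.** Case (a) applies with $L=13bK_*$. By Lemma A.2, case (c) applies with $L=2pK_*$. □

We next show that this order cannot be improved in large dimension.

## 4 Lower Bounds for PVD

We begin by specifying the methods to which the bounds apply.

**Definition 4.1 (Subspace method).** *A **query** consists of an affine subspace $\mathcal A\subseteq\mathbb R^n$ and a convex function $\psi:\mathbb R^n\to\mathbb R$. For strongly convex $f$, its **answer** is the minimizer $y$ of $f+\psi$ on $\mathcal A$, together with $f(y)$ and $\nabla f(y)$.*

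*A **subspace method** knows the partition and the constants $k$ and $K_*$, and starts from $x^0=0$. In each **round** it submits at most $n^2$ queries, chosen measurably from a random seed and the answers of earlier rounds. After $N$ rounds it outputs a point $\tilde x$, chosen in the same way.*

A gradient evaluation is a query in which $\mathcal A$ is a point. The steps (1.2) and (3.1) and the affine hull search each take one round. Information obtained in the course of solving a subproblem, other than its answer, is outside the model.

To construct the hard functions, fix $\omega$, $\kappa$ and an integer $N\ge1$ with

$$\omega\ge\frac43,\qquad\kappa\ge28,\qquad\gamma:=\frac{90}{\sqrt{\omega\kappa}}\le\frac12. \tag{4.1}$$

Put

$$k=\frac{28}\kappa,\qquad q=1-\gamma,\qquad\Lambda=\frac{4k}{\gamma^2},\qquad\beta=\sqrt{\frac{16}{15\omega}}.$$

Then $k\le1$, $\beta^2\le4/5$ and $\Lambda\beta^2\le1/64$. Choose an integer $T>N$ with $q^{2(T-N)}\le1/2$. For $j=1,\dots,T$ define

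$$c_j=\frac{\gamma q^{j-1}}2,\qquad\eta=\min\Big\{kq^T,\frac{c_T}{100}\Big\},\qquad
a_j=\sum_{i=j}^T\big(kq^i+(1-k)\eta\big).$$

Note that $\eta\le q^T/2$ and $a_j\le2kq^j/\gamma\le\Lambda c_j$. The function

$$\varphi_j(t):=a_j\int_0^t\min\{1,(s/c_j-1)_+\}\,ds$$

is nonnegative, convex and $a_j$-Lipschitz. It vanishes for $t\le c_j$, has slope $a_j$ for $t\ge2c_j$, and satisfies $\varphi_j''\le\Lambda$. With $u_0:=1$, let

$$\Phi(u_1,\dots,u_T):=\sum_{j=1}^T\Big[\varphi_j(u_{j-1}-u_j)-\frac{1-k}2(u_j-\eta)_+^2\Big]. \tag{4.2}$$

Let $U$ be a matrix with orthonormal columns $v_1,\dots,v_T\in\mathbb R^n$, and let $\Pi_j$ be the orthogonal projector onto $\{v_1,\dots,v_j\}^\perp$. Define

$$\theta_j(x):=\tfrac12\|x\|^2+\Phi(v_1^Tx,\dots,v_j^Tx,0,\dots,0),\qquad j=0,\dots,T.$$

Differentiation gives $\Pi_j+k(I-\Pi_j)\preceq\nabla^2\theta_j\preceq I+4\Lambda UU^T$.

We modify these functions so that distant points reveal nothing about $U$. There is a constant $C$, independent of $j$, $n$ and $U$, such that

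$$0\le\theta_j(x)\le\tfrac12\|x\|^2+C(1+\|x\|),\qquad\|\nabla\theta_j(x)-2x\|\le2\|x\|+C.$$

Choose $R\ge\max\{C,\sqrt T\}$ so that $C(1+r)\le r^2/9$ for all $r\ge3R$. Put

$$Q(x)=\|x\|^2-2R^2,\qquad
\chi(t)=\begin{cases}0,&t\le-R^2,\\ (t+R^2)^2/(4R^2),&|t|\le R^2,\\ t,&t\ge R^2,\end{cases}$$

and

$$f_j:=Q+\chi(\theta_j-Q).$$

Of the columns of $U$, the function $f_j$ involves only $v_1,\dots,v_j$. If $\|x\|\le R$, then $\theta_j-Q\ge R^2$, so $f_j(x)=\theta_j(x)$. If $\|x\|\ge3R$, then $\theta_j-Q\le-\frac32R^2$, so $f_j=Q$ near $x$. Furthermore,

$$\nabla^2f_j=\chi'\,\nabla^2\theta_j+2(1-\chi')I+\chi''\,(\nabla\theta_j-2x)(\nabla\theta_j-2x)^T.$$

The last term is positive semidefinite and has norm at most $(7R)^2/(2R^2)<25$. Hence

$$\Pi_j+k(I-\Pi_j)\preceq\nabla^2f_j\preceq27I+4\Lambda UU^T. \tag{4.3}$$

The next lemma uses the bounded slopes of the $\varphi_j$ to show that an exact subproblem solution uncovers at most one new column of $U$.

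**Lemma 4.2 (One column per round).** *Let $1\le j<T$. For a query $(\mathcal A,\psi)$, let $y'$ and $y$ minimize $f_{j-1}+\psi$ and $f_j+\psi$ on $\mathcal A$, respectively. Suppose that*

$$|v_j^T\delta|\le\beta\|\Pi_{j-1}\delta\|\qquad(\delta\in\mathcal A-\mathcal A), \tag{4.4}$$

$$|v_j^Ty'|\le\frac{\eta\|y'\|}{3R},\qquad|v_i^Ty|\le\frac{\eta\|y\|}{3R}\quad(i>j). \tag{4.5}$$

*Then the query has the same answer for $f_T$ as for $f_j$.*

**Proof.** By strong convexity, it suffices to show that $f_T=f_j$ near $y$. This is clear if $\|y\|\ge3R$. If $\|y'\|\ge3R$, then $f_j=f_{j-1}$ near $y'$, so $y=y'$ and the same conclusion holds. Assume that both norms are less than $3R$. The absolute values in (4.5) are then less than $\eta$.

At a point with coordinates $u_i=v_i^Tx$,

$$\theta_j-\theta_{j-1}=\varphi_j(u_{j-1}-u_j)-\varphi_j(u_{j-1})+\varphi_{j+1}(u_j)-\frac{1-k}2(u_j-\eta)_+^2.$$

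Writing $t=|v_j^Ty|$, we obtain

$$(\theta_{j-1}-\theta_j)(y)\le a_jt+\tfrac12t^2,\qquad(\theta_j-\theta_{j-1})(y')\le a_j\eta.$$

Since $\chi$ is nondecreasing and 1-Lipschitz, these bounds also hold with $f$ in place of $\theta$. Let $\delta=y-y'$. By (4.3) and the optimality of $y'$ and $y$,

$$
\begin{aligned}
\tfrac12\|\Pi_{j-1}\delta\|^2&\le(f_{j-1}+\psi)(y)-(f_{j-1}+\psi)(y')\\
&\le(f_{j-1}-f_j)(y)+(f_j-f_{j-1})(y')\\
&\le a_j(t+\eta)+\tfrac12t^2.
\end{aligned} \tag{4.6}
$$

Suppose that $t>c_{j+1}/2$. Then $\eta<t/50$, and (4.4) gives $\beta\|\Pi_{j-1}\delta\|\ge0.98\,t$. Multiplying (4.6) by $\beta^2\le0.8$ yields

$$0.48\,t^2\le1.02\,\beta^2a_jt+0.4\,t^2.$$

Thus $t\le13\Lambda\beta^2c_j\le\frac{26}{64}c_{j+1}$, a contradiction.

Hence $t\le c_{j+1}/2$. Since also $|v_i^Ty|<\eta\le c_T/100$ for $i>j$, every term of (4.2) with index greater than $j$ vanishes near $y$, both in $\theta_T$ and in $\theta_j$. Therefore $f_T=f_j$ near $y$. □

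**Theorem 4.3 (Lower bound).** *Let $\omega$, $\kappa=K_*/k$ and $\gamma$ satisfy (4.1), and let $N\ge1$. There is an $n_0=n_0(\omega,\kappa,N)$ with the following property. Let $n\ge n_0$, and let a partition and a subspace method satisfy one of these conditions.*

*(i) Every block and every queried subspace has dimension at most $n/\omega$.*

*(ii) Every block has dimension at most $n/(2\omega)$, and the method is deterministic. In each round there is a subspace $W$ of dimension at most $n/2$ such that every query of that round satisfies $\mathcal A-\mathcal A\subseteq W+V_l$ for some $l$.*

*Then there is a function $f$ with Lipschitz gradient, strong convexity constant $k$, block constants $K_*$ and $f(0)>\bar f$, for which the output after $N$ rounds satisfies*

$$f(\tilde x)-\bar f\ge\frac1{64}(1-\gamma)^{2N}(f(0)-\bar f). \tag{4.7}$$

*This holds with probability at least $1/2$ in case (i), and with certainty in case (ii).*

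**Proof.** By scaling $f$ and $\psi$, we may assume that $K_*=28$.

We draw $U$ while simulating the method. Once the queries of round $j\le N$ are determined, let $H_j$ be the orthogonal complement of $v_1,\dots,v_{j-1}$. In case (ii), intersect $H_j$ with the orthogonal complement of that round's $W$. Draw $v_j$ uniformly from the unit sphere of $H_j$, and answer the queries using $f_j$. After $\tilde x$ is produced, draw each remaining $v_j$ uniformly from the unit sphere of $H_j=\{v_1,\dots,v_{j-1}\}^\perp$.

Let $S$ be a subspace determined before $v_j$ is drawn. Project $S$ orthogonally into $H_j$, and let $P$ be the orthogonal projector onto the image. Then

$$|v_j^T\delta|\le\|Pv_j\|\,\|\Pi_{j-1}\delta\|\qquad(\delta\in S). \tag{4.8}$$

We apply Lemma A.1, conditionally on the past, to two families of subspaces.

First let $S$ be a block $V_l$, or the space $\mathcal A-\mathcal A$ of a query in round $j$. In both cases of the theorem,

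$$\frac{\operatorname{rank}P}{\dim H_j}\le\frac{n}{\omega(n-2T)}.$$

As $\beta^2>1/\omega$, we have $\|Pv_j\|\le\beta$ except with probability exponentially small in $n$.

Next let $S$ be spanned by one of the following vectors:

- a minimizer $y'$ of $f_{j-1}+\psi$ for a query of round $j$;
- a point returned in an earlier round;
- a block of some $v_i$ with $i<j$;
- the output $\tilde x$, if $j>N$.

Here $\|Pv_j\|\le\min\{\eta/(3R),\beta^2/T\}$ except with probability exponentially small in $n$.

There are $O(T^2n^2)$ conditions in all, and their thresholds depend only on $\omega$, $\kappa$ and $N$. For $n\ge n_0$, the event $\mathcal G$ that all of them hold has probability at least $1/2$. We work on $\mathcal G$ and put $f=f_T$.

By (4.8), the Gram matrix of the $l$th blocks of $v_1,\dots,v_T$ has diagonal entries at most $\beta^2$ and off-diagonal entries at most $\beta^2/T$ in absolute value. Each diagonal block of $UU^T$ therefore has norm at most $2\beta^2$. By (4.3), $f$ is strongly convex with constant $k$, and its diagonal Hessian blocks have norm at most $27+8\Lambda\beta^2\le28$. Conditions (4.4) and (4.5) also hold for every query. By Lemma 4.2 and induction on the rounds, the simulation is the actual run of the method on $f$.

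The minimizer of $f$ is $\bar x=\sum_{j=1}^Tq^jv_j$. Indeed, $\|\bar x\|<R$ and $q^{j-1}-q^j=2c_j$. The gradient at this point lies in the range of $U$, and its component along $v_j$ is

$$kq^j+(1-k)\eta-a_j+a_{j+1}=0,\qquad a_{T+1}:=0.$$

Since $\nabla f(0)=-a_1v_1$, convexity gives

$$0<f(0)-\bar f\le a_1q\le2kq^2/\gamma. \tag{4.9}$$

If $\|\tilde x\|\le3R$, then $|v_j^T\tilde x|\le\eta\le q^j/2$ for $j>N$. Otherwise $\|\tilde x-\bar x\|\ge\|\bar x\|$. In either case,

$$\|\tilde x-\bar x\|^2\ge\frac14\sum_{j=N+1}^Tq^{2j}\ge\frac{q^{2N+2}}{16\gamma}.$$

Together with (1.5) and (4.9), this proves (4.7) on $\mathcal G$.

In case (i), $U$ is independent of the seed. By Fubini's theorem, there is a fixed $U$ for which $\mathcal G$ has probability at least $1/2$ over the seed. In case (ii), take any outcome in $\mathcal G$. □

**Corollary 4.4 (Optimality and the need for randomness).** *Consider $p\ge2$ blocks of size $b\ge2$, and the class of functions in Corollary 3.2.*

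*(a) Fix $\mu=\min\{p,b\}$, $\kappa\ge25000$ and $0<\varepsilon\le10^{-5}$, and let $n=pb$ be sufficiently large. Among subspace methods whose queries have dimension at most $b+p-1$, the least number of rounds that guarantees expected relative error $\varepsilon$ is*

$$\Theta\big(\sqrt{\mu\kappa}\,\log(1/\varepsilon)\big),$$

*with absolute implied constants. The accelerated PVD algorithm attains this order.*

*(b) Fix $b$, $\kappa\ge28$ and $N$, and let $p$ be sufficiently large. Consider any deterministic subspace method in which each round consists of gradient evaluations, of subproblems (1.2) or (3.1) with a common direction, or of one affine hull search through at most $p+1$ points. On some function in the class, its relative error after $N$ rounds is at least $1/128$.*

**Proof.** (a) Let $\omega=\max\{4/3,\mu/2\}$. Then $b+p-1\le n/\omega$, so Theorem 4.3(i) applies. Take $N=\lfloor\log(1/\varepsilon)/(8\gamma)\rfloor$. Since $1-\gamma\ge e^{-2\gamma}$, the expected relative error on the hard function is at least $\sqrt\varepsilon/128>\varepsilon$. More than $\sqrt{\omega\kappa}\log(1/\varepsilon)/720$ rounds are therefore necessary. The upper bound is Corollary 3.2: when $x^{i+1}$ is the best of the $y^{i,l}$, an iteration takes at most two rounds.

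(b) Choose $\omega$ so large that (4.1) holds and $(1-\gamma)^{2N}\ge1/2$. Since $p\le n/2$, Theorem 4.3(ii) applies whenever $p\ge2\omega$ and $pb\ge n_0$. □

Part (b) covers steepest descent directions and deterministic quasi-Newton directions built from gradient evaluations. On the same class, random directions give an iteration bound that depends only on $b$, $\kappa$ and $\varepsilon$.

## 5 Conclusion

Random forget-me-not directions allow the rate of PVD to be governed by the traces of the diagonal Hessian blocks. With extrapolation and regularization, smooth strongly convex problems are solved in $O(\sqrt{\min\{K,\tau\}/k}\log(1/\varepsilon))$ iterations. For equal blocks, the resulting bound in terms of block constants is optimal in the model and range of Corollary 4.4. In that model, its independence of $p$ at fixed block size cannot be obtained with deterministic directions.

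The bounds count iterations with exact subproblem solutions, not arithmetic operations, and the numerical constants have not been optimized. We have not proved a lower bound for the nonconvex case, nor extended the trace estimates to constrained problems.

## A Appendix

Two standard groups of facts were used above.

**Lemma A.1 (Uniform unit vectors).** *Let $e$ be uniform on the unit sphere of $\mathbb R^m$. Then $\mathbb E\,ee^T=I/m$, and $\mathbb E|a^Te|\ge\sqrt{2/(\pi m)}\,\|a\|$ for every $a\in\mathbb R^m$. There is an absolute $c>0$ such that every orthogonal projector $P$ of rank $r$ satisfies*

$$\Pr\big(\|Pe\|\ge\sqrt{r/m}+t\big)\le2\exp(-cmt^2)\qquad(t>0).$$

**Proof.** The first identity follows from symmetry. Write a standard Gaussian vector as $\xi=\|\xi\|e$, with independent factors. Then

$$\sqrt{2/\pi}\,\|a\|=\mathbb E\|\xi\|\;\mathbb E|a^Te|\le\sqrt m\;\mathbb E|a^Te|.$$

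Finally, a 1-Lipschitz function on the unit sphere deviates from its mean by at least $t$ with probability at most $2\exp(-cmt^2)$ [18, Theorem 5.1.4]. Apply this to $\|Pe\|$, whose mean is at most $\sqrt{r/m}$. □

**Lemma A.2 (Convex block estimates).** *Let $f\in C^1(\mathbb R^n)$ be convex.*

*(i) If $f$ has block constants $K_l$, then*

$$\|\nabla_lf(y)-\nabla_lf(x)\|^2\le K_l(\nabla f(y)-\nabla f(x))^T(y-x),$$

*and $\nabla f$ has Lipschitz constant $\Sigma$.*

*(ii) If $f$ has block trace bound $\tau$, then $K_l=\tau$ are block constants. For $e$ uniform on the unit sphere of $V_l$,*

$$\mathbb Ef(x+re)\le f(x)+\frac{\tau r^2}{2n_l}.$$

**Proof.** (i) The function $u\mapsto f(u)-\nabla f(x)^Tu$ is minimized at $x$. Comparing its minimum with its value after a block gradient step from $y$ gives

$$f(y)-f(x)-\nabla f(x)^T(y-x)\ge\frac{\|\nabla_lf(y)-\nabla_lf(x)\|^2}{2K_l}.$$

Exchange $x$ and $y$ and add. Summing the result over $l$ and applying the Cauchy–Schwarz inequality gives the Lipschitz bound.

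(ii) Mollification preserves convexity and the trace bound, so we may assume that $f$ is smooth. A positive semidefinite matrix of trace at most $\tau$ has norm at most $\tau$, which proves the first claim. The function $h\mapsto f(x+h)-\tau\|h\|^2/(2n_l)$ has nonpositive Laplacian on $V_l$. Its mean over a sphere centered at zero is therefore at most its value at zero. □

## References

[1] M. Barré, A. Taylor and F. Bach. A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives. *Open Journal of Mathematical Optimization*, 3, 2022.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[3] Z. Chen, L. Luo and Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599, 2016.

[4] E. de Klerk, F. Glineur and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 11:1185–1199, 2017.

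[5] M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

[6] M. C. Ferris and O. L. Mangasarian. Parallel variable distribution. Computer Sciences Technical Report 1175, University of Wisconsin, Madison, 1993.

[7] Z. Frangella, J. A. Tropp and M. Udell. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 44:718–752, 2023.

[8] M. Fukushima. Parallel variable transformation in unconstrained optimization. *SIAM Journal on Optimization*, 8:658–672, 1998.

[9] F. Hanzely, N. Doikov, P. Richtárik and Yu. Nesterov. Stochastic subspace cubic Newton method. arXiv:2002.09526, 2020.

[10] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23:1092–1125, 2013.

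[11] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10:451–463, 1994.

[12] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22:341–362, 2012.

[14] G. Omiya, P.-L. Poirion and A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.

[15] Z. Qu, P. Richtárik, M. Takáč and O. Fercoq. SDNA: Stochastic dual Newton ascent for empirical risk minimization. *International Conference on Machine Learning*, 2016.

[16] M. V. Solodov. New inexact parallel variable distribution algorithms. *Computational Optimization and Applications*, 7:165–182, 1997.

[17] M. V. Solodov. On the convergence of constrained parallel variable distribution algorithms. *SIAM Journal on Optimization*, 8:187–196, 1998.

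[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] J. Wang, W. Wang and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *Conference on Learning Theory*, 2017.

[20] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 29, 2016.
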